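# Heterogeneous Multi-Player Bandits Under Adversarial Attacks: The Exact Cost of Players Who Deviate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magesh and Veeravalli give a regret bound of $O(\log^{1+\delta}T+W)$, with $0<\delta<1$, for heterogeneous multi-player bandits in which an adversary forces collisions during $W$ time steps. Their players share a protected one-bit channel, and all of them follow the policy. We determine how far such a guarantee extends when some players may be insiders controlled by the adversary. In expectation, it improves to $O(\log T+W)$ for any number of insiders. With probability $1-1/T$, the situation is different. The smallest regret that a robust policy can have when nobody attacks is $(\Lambda+o(1))\ln^2T$, where $\Lambda$ is the value of an explicit linear program in the Vickrey–Clarke–Groves prices of the optimal matching. A single unknown insider makes $\Lambda$ positive unless every player is assigned its best arm. If each step is free of attacks with a fixed but unknown positive probability, then $\omega(\log T)$ regret is necessary and sufficient. The lower bounds hold even with known reward distributions and unlimited protected communication.

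## I. Introduction

In a multi-player multi-armed bandit, $K$ players repeatedly choose among $M$ arms, and players who choose the same arm receive nothing. In the heterogeneous version, which models spectrum access by users at different locations, the mean rewards depend on the player. The players must then learn a maximum-weight matching. Without attacks, near-logarithmic and logarithmic regret are achievable [2], [3].

Adversarial collisions were studied for homogeneous rewards in [4] and for heterogeneous rewards in [1]. Both works take the set of cooperating players as given. The work in [5] allows a deviating player who maximizes its own reward. The work in [6] allows malicious agents in a model without collisions.

The policy in [1] relies on two assumptions: no player deviates, and every step is free of attacks with positive probability. Dropping the first creates a problem that a protected channel cannot solve. An insider can obtain a valuable arm and then leave it unused. The other players lose reward at every step, while $W$ does not grow. They can find out only by playing that arm, which causes a collision if its holder is honest. We call such a play an *audit*.

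The closest lower bounds concern a single player. Auer and Chiang [7] show that stochastic regret $O(\log^\beta T)$ with $\beta<2$ rules out high-probability adversarial guarantees, and [8] gives a related bound for corruptions. These results rest on reward noise and do not identify a leading constant. We borrow from [7] the idea that every time scale must be defended separately. Testing an identity on its assigned channel is a known defense against Sybil attacks [9]. Keeping a graph of disputes comes from secure computation [10].

**Our Contributions:** We require the regret to be at most $AW+T^{o(1)}$ in the presence of insiders, and we ask what this costs when there is no insider and no attack.

| Required guarantee | Regret without insiders or attacks |
|---|---|
| Probability $1-1/T$, every adversary | $(\Lambda+o(1))\ln^2T$ is optimal (Theorem 1) |
| Probability $1-1/T$, fixed unknown chance of no attack | $\omega(\log T)$ is necessary and sufficient (Theorem 2) |
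| In expectation, every adversary | $O(\log T)$ suffices (Theorem 3) |

The first row is the main result. It gives the exact constant for every instance and every family of possible coalitions. In terms of the exponent in [1], the three rows correspond to $\delta=1$, arbitrary $\delta>0$, and $\delta=0$. The third row also improves the bound of [1] when there are no insiders.

## II. System Model

There are $K\ge2$ players with IDs in $[K]$, and $M\ge K$ arms. The rewards of player $k$ on arm $m$ have a fixed distribution on $(0,1]$ with mean $\mu_k(m)$. They are independent across players, arms and time. A collision or an attack replaces the reward by zero. Positivity of the rewards is also used in [1], where a zero during exploration is read as an attack.

For nonempty $H\subseteq[K]$, let $J(H)$ be the largest total mean of a matching of $H$ to the arms. We assume that each such maximizer is unique. Let $\mathbf a^*$ be the maximizer for $[K]$, and let $u_k=\mu_k(a_k^*)$.

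In each step, a player may broadcast one bit or stay silent. Broadcasts reach everyone unaltered at the end of the step, together with the sender's ID. A player observes only the broadcasts and its own arms and rewards. The players have independent private randomness.

Let $\mathcal F$ be a known family of proper subsets of $[K]$ with $\emptyset\in\mathcal F$. An unknown set $S\in\mathcal F$ consists of *insiders*, and the players in $H=[K]\setminus S$ are honest. The setting of [1] corresponds to $\mathcal F=\{\emptyset\}$.

In each step, the adversary chooses the insiders' broadcasts and a set of arms to attack. A transmission by an insider on an arm counts as an attack. The adversary knows the policy, the distributions, and all earlier arms and broadcasts. It does not see the honest players' current choices or private randomness. It is *$\rho$-limited* if, given the past, each step is free of attacks with probability at least $\rho$.

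As in [1], $W$ is the number of steps in which some arm is attacked. The regret is the random variable

$$\mathcal R(T)=\sum_{t=1}^T\Big(J(H)-\sum_{k\in H}\mu_k(a_{t,k})\,\mathbf 1\{k\text{ suffers no collision or attack at }t\}\Big).$$

Each summand lies in $[0,|H|]$. The *clean run* has $S=\emptyset$ and no attacks. We write $R_0(T)$ for its expected regret.

Fix $A\ge K$. A policy, which may depend on $T$, is **$A$-robust** against a class of adversaries if the following holds for every instance and every $\varepsilon>0$. For all large $T$, all $S\in\mathcal F$ and all adversaries in the class,

$$P\{\mathcal R(T)>AW+T^\varepsilon\}\le 1/T.\tag{1}$$

No coefficient below $K$ works for all instances, since the adversary can attack every arm. The error probabilities stated in [1] decay like $\exp(-c\ell^{1+\delta})$ in epoch $\ell$, so they amount to a guarantee of this form for $S=\emptyset$.

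Throughout, $L=\ln T$ and $T$ is large. Implied constants may depend on $K$, $M$, $A$ and the instance, but not on the adversary.

### The constant

The *price* of a coalition is the loss that it imposes on the other players:

$$p(S)=J([K]\setminus S)-\sum_{k\notin S}u_k\in[0,K-1].$$

For a single player, this is its Vickrey–Clarke–Groves payment. For $0<\pi<1$, let $x(\pi)>0$ solve $(1+x)e^{-x}=\pi$, and put

$$\varphi(\pi)=\frac{2}{x(\pi)^2},\qquad \varphi(0)=0.$$

This function is continuous and increasing on $[0,1)$. Define

$$\Lambda=\min_{z\ge0}\ \sum_{i\ne j}(u_i+u_j)z_{ij}\quad\text{subject to}\quad\sum_{i\notin S,\ j\in S}z_{ij}\ge\varphi\Big(\frac{p(S)}A\Big)\quad\text{for all }S\in\mathcal F\setminus\{\emptyset\}.\tag{2}$$

With at most one insider, the constraints involve disjoint variables, and

$$\Lambda=\sum_{j}\Big(u_j+\min_{i\ne j}u_i\Big)\,\varphi\Big(\frac{p(\{j\})}A\Big).$$

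If some player is not assigned its best arm, then another player $j$ holds that arm and $p(\{j\})>0$. In that case $\Lambda>0$ for every $\mathcal F$ containing the singletons.

## III. Algorithm

The policy has three phases: Exploration, Auditing and Recovery. In every step, each honest player has a publicly known assigned arm. Player $i$ *audits* $j$ by playing the arm assigned to $j$ and broadcasting the bit 1, called a *flag*, in the same step. Otherwise it plays its own assigned arm. Ties are broken by a fixed common rule.

**Algorithm 1: Policy for player $i$.** Let $\eta=1/\ln L$. An *alarm* is a broadcast of the bit 0 outside the reporting steps. After the first alarm, everyone starts the recovery phase.

1. **Exploration phase.** For $s=1,\dots,M$, play arm $i+s \bmod M$ for $\lceil L^{3/2}\rceil$ steps. Then move to arm $i$. In the next step, send an alarm if any reward was zero. If there is no alarm, report the $M$ sample means using $\lceil\log_2L\rceil$ bits each. Silence in a reporting step is read as 0.

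2. **Auditing phase.**
   - Compute $\hat{\mathbf a}$, $\hat u$ and $\hat p$ from the reports, in place of $\mathbf a^*$, $u$ and $p$. The assignment is $\hat{\mathbf a}$.
   - Put $\pi_S=(1+2\eta)(\hat p(S)+\eta)/A$. Solve (2) with $\hat u$ and the requirements $\varphi(\pi_S)$. Truncate the entries at the largest requirement, and call the result $\hat z$.
   - Count time from the start of this phase. Let $t_0=\lceil L^3\rceil$ and $t_{b+1}=\lceil(1+\eta)t_b\rceil$. Block $b\ge0$ is $(t_b,t_{b+1}]$, and its length is $B_b$.
   - For each block $b$ and each $j\neq i$, privately draw $\lceil(1+\eta)\hat z_{ij}L\ln(t_{b+1}/t_b)\rceil$ independent uniform steps of the block. In a drawn step, audit the smallest $j$ for which it was drawn.
   - After an incident, defined below, play $\hat a_i$ and send an alarm in the next step.

3. **Recovery phase.** Run Algorithm 2 with $n=\lceil8K^3L\rceil$.

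An honest player notices an *incident* in a step of the auditing phase if any of the following occurs:

- Two players flag, or it has itself drawn this step twice.
- Some player has flagged before block 0, or more often in the current block than its prescribed number of draws.
- Its audit returns a positive reward.
- It receives zero although nobody flags.

For large $T$, we have $\eta/A\le\pi_S\le1-1/(2K)$ whatever the insiders report. Hence $\hat z=O(1)$.

The recovery phase uses short messages. In a step without its own flag, a player conveys one binary symbol by sending 0 or staying silent. Messages are queued and sent in a prefix code whose words begin with a sent 0. Meaningless words are ignored. All honest players therefore receive the same messages at the same times.

**Algorithm 2: Recovery phase for player $i$, with parameter $n$.**

1. **Roster.** Start with the complete graph on $[K]$. Delete the edge $\{k,j\}$ when the message ACCUSE($j$) from $k$ is delivered. The *roster* $Q$ is the component containing $i$.

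2. **Learning.** Restart this item whenever $Q$ changes. Its messages carry $Q$, and messages carrying another roster are ignored. For $\ell=1,2,\dots$:
   - For $s=1,\dots,M$, assign arm $k+s\bmod M$ to each $k\in Q$. Send DONE after collecting $2^\ell$ positive rewards on the assigned arm. Advance $s$ once a new DONE from every member has been delivered.
   - Report the $M$ sample means using $\ell$ bits each. Keep the assignment until all members' reports are delivered.
   - Let $e_\ell=3\sqrt{L/2^\ell}$. If the best reported matching of $Q$ beats all others by more than $2Ke_\ell$, or if $2^\ell\ge L^2$, assign that matching and stop learning.

3. **Audits, concurrently with learning.** Count time from the start of this phase. In each block $[2^b,2^{b+1})$, draw $n$ independent uniform steps for each $j\ne i$. In a step drawn for some $j\in Q$, audit the smallest such $j$.

4. **Accusations.** A flag is *valid* if it is among its sender's first $Kn$ flags in the block. If an audit of $j$ returns a positive reward and $j$ raised no valid flag in that step, then $i$ *catches* $j$. The first time this happens, send ACCUSE($j$).

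## IV. Main Result

**Theorem 1.**

(a) *Let $0\le\rho_T=o(1/\ln T)$. Every policy that is $A$-robust against $\rho_T$-limited adversaries satisfies*
$$\liminf_{T\to\infty}\frac{R_0(T)}{\ln^2T}\ge\Lambda .$$
*This holds even if the players know the distributions and may broadcast arbitrary finite strings in every step.*

(b) *For every $S\in\mathcal F$ and every adversary, Algorithm 1 satisfies $\mathcal R(T)\le AW+O(\ln^3T)$ with probability at least $1-1/T$. Its honest players send $O(\ln^2T)$ bits, and*
$$R_0(T)=(\Lambda+o(1))\ln^2T.$$

**Theorem 2.** *Suppose that $\Lambda>0$.*

(a) *If a policy is $A$-robust against $\rho$-limited adversaries for every fixed $\rho>0$, then $R_0(T)/\ln T\to\infty$. This also holds with known distributions and unlimited broadcasts.*

(b) *For every $\psi(T)\to\infty$, there is such a policy with $R_0(T)=O(\psi(T)\ln T)$.*

**Theorem 3.** *There is a policy that does not know $T$, whose honest players send $O(\ln T)$ bits, and which satisfies*
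$$E\mathcal R(T)\le K\,EW+O(\ln T)$$
*for every proper subset $S$ and every adversary.*

**Proof Sketch.** For Theorem 1(a), the insiders imitate honest players until some time $v$. At a later time $t$, they occupy their arms only with probability about $v/t$. By time $e^xv$, they have made about $(1+x)v$ attacks and caused regret about $p(S)e^xv$. This violates (1) if $x>x(p(S)/A)$ and they remain unnoticed with probability well above $1/T$.

An audit at time $t$ lowers the logarithm of that probability by $\ln(t/v)$. Integrated over $\ln v$, one audit contributes at most $x^2/2$. About $L$ is needed for each $\ln v$ in an interval of length about $L$. Hence about $2L^2/x^2$ audits are required.

Audits that can be predicted from the public history do not help, because the insiders can be present for them. The remaining audits are essentially moves by one player at a time, and a move by $i$ onto the arm of $j$ costs $u_i+u_j$. This gives (2).

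For Theorem 1(b), we show that no adaptive strategy does substantially better than the profile $v/t$ against the audits of Algorithm 1. The full proofs are in the appendices.

**Remark (obedient players).** The lower bounds also limit what is possible when nobody deviates. Suppose that the IDs are $1,\dots,K$, but $K$ is unknown and there is no protected channel. A system of $K-1$ players and an outside adversary is then the case $S=\{K\}$. So a policy that is robust for both population sizes obeys Theorems 1(a) and 2(a) with $\mathcal F=\{\emptyset,\{K\}\}$.

**Remark (scope).** Some uncertainty about the players is essential. For $\mathcal F=\{\emptyset\}$, the learning routine alone gives $\mathcal R(T)\le KW+O(\ln T)$ with probability at least $1-T^{-3}$, by Lemma 4 below. Theorems 1 and 2 allow a known horizon, and all our results are asymptotic for a fixed instance.

## V. Auditing Phase

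The adversary sees past audits, so it knows how many remain in the current block. The first lemma shows that this knowledge does not help it to cover all of them with a given number of attacks.

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_N$ be independent and uniform on $B$ consecutive steps. Suppose that whether a step is marked is determined by which draws fell on which earlier steps, together with randomness independent of the draws. Then, for $0\le y\le B$,*
$$P\{\text{every draw falls on a marked step, and at most }y\text{ steps are marked}\}\le(y/B)^N.$$

The adversary may also divide its attacks adaptively among the blocks. Let $G_b$ be the event that the auditing phase runs through block $b$ with no incident in that block. Let $m_b$ be the number of attacked steps in the block.

**Lemma 2.** *Let $S\in\mathcal F$ be nonempty. Given any history of the exploration phase, the probability that some $r\ge1$ satisfies*
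$$G_0\cap\dots\cap G_{r-1}\qquad\text{and}\qquad m_0+\dots+m_{r-1}\le\pi_St_r-t_0\tag{3}$$
*is $o(1/T)$.*

Thus insiders who avoid an alarm must attack in about a fraction $\pi_S$ of the steps, and the term $AW$ covers the loss they cause. After an alarm, the following bound applies.

**Lemma 3.** *Run Algorithm 2 for at most $T$ steps, after any history and with any proper subset $S$. Let $\mathcal R$ and $W$ refer to these steps. The honest players send $O(nL)$ bits, and the following hold.*

(a) *If $n=4K^3$, then $E\mathcal R\le K\,EW+O(L)$.*

(b) *If $n=\lceil8K^3L\rceil$, then $\mathcal R\le KW+O(L^2)$ with probability $1-o(1/T)$.*

The clean run reaches the recovery phase with probability $o(1)$. The constant in Lemma 3(b) therefore does not affect $\Lambda$.

## VI. Numerical Example

We evaluate (2) on the instance used in the experiments of [1]. There $K=M=3$, and the rows of means are $[0.8,0.6,0.4]$, $[0.2,0.7,0.3]$ and $[0.1,0.7,0.5]$. The optimal matching is $[1,2,3]$, so $u=(0.8,0.7,0.5)$.

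The only positive prices are $p(\{2\})=p(\{1,2\})=0.2$, because player 3 prefers arm 2. Take $A=3$ and allow every proper coalition. Then $x(1/15)\approx4.393$ and $\varphi(1/15)\approx0.104$. The optimal solution has player 3 audit player 2 about $0.104\ln^2T$ times, at a cost of $1.2$ each. Hence $\Lambda\approx0.124$.

## Appendix A. Exploration and Learning

Hoeffding's inequality shows that an average of $N$ independent rewards differs from its mean by more than $\sqrt{2L/N}$ with probability at most $2T^{-4}$.

For Algorithm 1, apply this to the rewards that the honest players would receive during exploration without attacks. We obtain an event $\mathcal E$ with $P(\mathcal E)\ge1-T^{-3}$. Reports are made only if no honest player saw a zero. So on $\mathcal E$, every honest report has error at most
$$\sqrt2L^{-1/4}+1/L\le\eta/(2K).\tag{4}$$

For Algorithm 2, call a step *busy* if an honest player flags or has an undelivered message.

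**Lemma 4.** *In Algorithm 2, all honest players have the same roster $Q\supseteq H$. The number of busy steps and the number of honest bits are $O(nL+\ln^2L)$. With probability at least $1-T^{-3}$, the unattacked, non-busy steps with $Q=H$ contribute $O(L)$ regret in total.*

*Proof.* Suppose that no honest player has yet caught another. Then $H$ is a clique, so the honest players agree on the roster and the assignment. An honest player either plays its assigned arm or raises a valid flag, so it cannot be caught in the next step. The first claim follows by induction.

There are at most $K$ rosters, each with $O(\ln L)$ values of $\ell$. The honest messages therefore have total length $O(\ln^2L)$. There are $O(nL)$ honest flags. This proves the second claim.

Whether a reward is lost is decided independently of its value. The samples for each roster, each $\ell$, each honest player and each arm can thus be read from a separate i.i.d. sequence. By a union bound, with probability at least $1-T^{-3}$, every honest report has error at most $\sqrt{2L/2^\ell}+2^{-\ell}\le e_\ell$.

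Work on this event, with $Q=H$. Let $\Delta_H>0$ be the gap between the two best matchings of $H$. The gap test succeeds once $4Ke_\ell<\Delta_H$, which happens with $2^\ell=O(L)<L^2$. Whenever the test succeeds, the selected matching is optimal.

Before that time, each unattacked, non-busy step gives a sample to every player that still needs one. There are at most $M\sum_\ell2^\ell=O(L)$ such steps. After that time, such steps have zero regret. ∎

## Appendix B. Proof of Main Result

### A. Lower bounds: Theorems 1(a) and 2(a)

It suffices to consider a sequence of horizons along which $R_0(T)=O(L^2)$. Fix $\varepsilon\in(0,1/2)$. Suppose that the policy is $A$-robust against $\rho$-limited adversaries, where $\rho\le1/2$ may depend on $T$.

**Step 1: the clean run.** Every profile other than $\mathbf a^*$ has regret at least some $\Delta>0$. For profiles with collisions, this follows from the positivity of the means and $M\ge K$. Let $D$ count the steps with $\mathbf a_t\ne\mathbf a^*$. Then $ED\le R_0(T)/\Delta$.

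Let $\mathcal H_t$ be the record of all arms and broadcasts before step $t$. Given $\mathcal H_t$, the arms $a_{t,1},\dots,a_{t,K}$ are independent. This is the rectangle property from communication complexity. Indeed, a record determines all past collisions. The event that it occurs is therefore an intersection of $K$ events, each depending only on one player's private randomness and table of potential rewards.

Call step $t$ *calm* if $P(\mathbf a_t\ne\mathbf a^*\mid\mathcal H_t)\le\varepsilon$. Let $D'$ count the other steps, so that $ED'\le ED/\varepsilon$. By Markov's inequality, the event $\mathcal G=\{D+D'\le L^3\}$ has probability $1-o(1)$.

Fix $S\in\mathcal F$ with $p=p(S)>0$, and let $H=[K]\setminus S$. Put $x=x(p/A)/\sqrt{1-\varepsilon}$. Since $(1+x)e^{-x}$ is decreasing,
$$\kappa:=pe^x-A(1+x)>0.$$

Call a step *ordinary* if it is calm and $a_{t,j}=a_j^*$ for all $j\in S$. Let $Y_t$ indicate that step $t$ is ordinary and that $a_{t,i}=a_j^*$ for some $i\in H$ and $j\in S$. Put $N_S=\sum_tY_t$, and note that $N_S\le D$.

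**Step 2: the adversary.** Fix a real $v\in[T^\varepsilon,e^{-x}T]$, and let $t_v=\lfloor e^xv\rfloor$. The adversary runs a virtual honest copy of each insider and sends its broadcasts. After each step it sees the honest arms. It gives a copy zero if that copy collided with an honest player or another copy, and a fresh reward sample otherwise.

From the record, including the virtual arms, the adversary can tell whether the current step is ordinary. It sets
$$q_t=\begin{cases}(1-\rho)\min\{1,v/t\}&\text{if step }t\text{ is ordinary},\\ 1-\rho&\text{otherwise.}\end{cases}$$
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The adversary attacks all the virtual arms if $U_t\le q_t$, and no arm otherwise. It stops after $t_v$, or after an honest player chooses a virtual arm in an unattacked step. This adversary is $\rho$-limited.

Couple this run with the clean run by using the same private randomness and reward tables, independent of the $U_t$. Let $I$ be the set of steps $t\le t_v$ in which, in the clean run, a member of $H$ collides with a member of $S$. Let $\mathcal U$ be the event that $U_t\le q_t$ for all $t\in I$.

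On $\mathcal U$, induction on $t$ shows that the two runs have the same arms, rewards and broadcasts through $t_v$. Since $|I|\le D$ and $1-\rho\ge e^{-2\rho}$,
$$P(\mathcal U\mid\text{clean run})\ge e^{-2\rho D-X_v},\qquad X_v=\sum_{v<t\le e^xv}Y_t\ln(t/v).\tag{5}$$

**Step 3: an unnoticed adversary violates (1).** On $\mathcal U$, every step $t\le t_v$ with $\mathbf a_t=\mathbf a^*$ costs the honest players $p$. Hence $\mathcal R(T)\ge p(t_v-D)$. Also $W\le D+D'+Z$, where
$$Z=\big|\{t\le t_v:\ t\notin I,\ U_t\le\min\{1,v/t\}\}\big|.$$

Given the clean run, $Z$ is independent of $\mathcal U$. Its mean and variance are at most
$$\int_0^{e^xv}\min\{1,v/s\}\,ds=(1+x)v.$$
By Chebyshev's inequality, $Z\le(1+x)v+\sqrt{2(1+x)v}$ with conditional probability at least $1/2$. When this holds together with $\mathcal G$ and $\mathcal U$,
$$\mathcal R(T)-AW\ge\kappa v-O(\sqrt v+L^3)>T^{\varepsilon/2}.$$

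By (1) with $\varepsilon/2$ in place of $\varepsilon$, and by (5),
$$E\big[\mathbf 1_{\mathcal G}\,e^{-2\rho D-X_v}\big]\le2/T.$$
Apply Jensen's inequality conditionally on $\mathcal G$. Uniformly in $v$,
$$EX_v+2\rho\,ED\ge P(\mathcal G)\ln\big(P(\mathcal G)T/2\big)=(1-o(1))L.\tag{6}$$

**Step 4: averaging over scales.** For each $t$, we have $\int_{te^{-x}}^t\ln(t/v)\,dv/v=x^2/2$. Integrating (6) against $dv/v$ over $[T^\varepsilon,e^{-x}T]$ therefore gives
$$\frac{x^2}2EN_S\ge\big((1-\varepsilon)L-x\big)\big((1-o(1))L-2\rho\,ED\big).\tag{7}$$

To prove Theorem 2(a), suppose that $R_0(T)\le cL$ along a subsequence. Take $\rho=\min\{1/2,\Delta/(4c)\}$, so that $2\rho\,ED\le L/2$. Since $\Lambda>0$, some $S\in\mathcal F$ has a positive price. For this $S$, (7) gives $EN_S=\Omega(L^2)$. This contradicts $EN_S\le ED=O(L)$.

In Theorem 1(a), we have $\rho\,ED=o(L)$ and $2/x^2=(1-\varepsilon)\varphi(p/A)$. So for large $T$,
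$$EN_S\ge(1-\varepsilon)^3\varphi\big(p(S)/A\big)L^2.\tag{8}$$

**Step 5: the cost of the audits.** Let $\mathbf a^{ij}$ be the profile obtained from $\mathbf a^*$ by moving player $i$ to $a_j^*$. These profiles are distinct for distinct ordered pairs, and $\mathbf a^{ij}$ has regret $u_i+u_j$. Let $n_{ij}$ be its expected number of occurrences in the clean run.

In a calm step, conditional independence gives
$$P(\mathbf a_t=\mathbf a^{ij}\mid\mathcal H_t)\ge(1-\varepsilon)P(a_{t,i}=a_j^*\mid\mathcal H_t).$$
Summing over calm steps and over $i\notin S$, $j\in S$ yields $\sum_{i\notin S,j\in S}n_{ij}\ge(1-\varepsilon)EN_S$. By (8), the vector $n_{ij}/((1-\varepsilon)^4L^2)$ is feasible for (2). Hence
$$R_0(T)\ge\sum_{i\ne j}(u_i+u_j)n_{ij}\ge(1-\varepsilon)^4\Lambda L^2.$$
Letting $\varepsilon\to0$ proves Theorem 1(a). The argument uses only one instance and places no limit on the length of broadcasts. ∎

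### B. Upper bound: Theorem 1(b)

**Robustness.** Exploration costs $O(L^{3/2})$. Suppose that $\mathcal E$ holds and that the auditing phase is reached. Let $r$ be the largest index such that this phase runs through time $t_r$ without an incident. Put $r=0$ if there is no such index. The phase lasts at most $t_{r+1}+1$ steps.

Before the first incident there are $O(L^2)$ flagged steps. From that incident on, the phase has at most two steps. Every other step of the phase has regret
$$p^\circ=J(H)-\sum_{k\in H}\mu_k(\hat a_k).$$

If $S=\emptyset$, then (4) gives $\hat{\mathbf a}=\mathbf a^*$ and $p^\circ=0$.

If $S\ne\emptyset$, then (4) gives $p^\circ\le\hat p(S)+\eta$. This holds whatever matching the insiders induce, because $\hat p(S)$ is evaluated using only honest reports. Since $t_{r+1}\le(1+2\eta)t_r$, the phase costs at most $A\pi_St_r+O(L^2)$.

Outside the event in Lemma 2, the phase contains at least $\pi_St_r-t_0$ attacked steps. For $r=0$ this is trivial. Its regret is thus at most $A$ times its number of attacked steps, plus $O(L^3)$.

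Add the bound of Lemma 3(b) for the recovery phase, and use $A\ge K$. This gives $\mathcal R(T)\le AW+O(L^3)$ with probability $1-o(1/T)$. The honest players send $O(L^2)$ bits in each phase.

**Clean regret.** The complement of $\mathcal E$ contributes $o(1)$. On $\mathcal E$, we have $\hat{\mathbf a}=\mathbf a^*$, $\hat u=u+o(1)$ and $\pi_S=p(S)/A+o(1)$. By continuity of $\varphi$, adding $o(1)$ to every entry of an optimal solution of (2) makes it feasible for the estimated program. Since $\hat z=O(1)$,
$$\sum_{i\ne j}(u_i+u_j)\hat z_{ij}\le\Lambda+o(1).$$

There are $O(L/\eta)$ blocks. So player $i$ audits $j$ at most $(1+\eta)\hat z_{ij}L\ln(2T)+O(L/\eta)$ times. Each audit costs at most $u_i+u_j$, and the auditing phase costs at most $(\Lambda+o(1))L^2$.

In the clean run, an incident requires two draws to fall on the same step. Each block has $O(L)$ draws, and $B_b\ge\eta(1+\eta)^bt_0$. The probability of an incident is therefore at most
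$$\sum_b\frac{O(L^2)}{B_b}=O\Big(\frac{L^2}{\eta^2t_0}\Big)=o(1).$$
By Lemma 3(b), recovery without attacks has conditional expected regret $O(L^2)$. It thus contributes $o(L^2)$. Hence $R_0(T)\le(\Lambda+o(1))L^2$, and part (a) gives the reverse inequality. ∎

### C. Upper bounds: Theorems 2(b) and 3

For Theorem 2(b), we may assume that $\psi(T)\le L$. Reserve $\lceil\psi(T)L\rceil$ initial steps for each ordered pair $(i,j)$. In these steps, player $i$ plays arm $j$, and every other player $k$ plays arm $k$. Player $i$ discards $j$ if it receives a positive reward in one of them.

An honest player is never discarded. Against a $\rho$-limited adversary, every honest player discards every insider, except with probability at most $K^2(1-\rho)^{\psi(T)L}=o(1/T)$. Each player then runs the learning routine, without audits, using the players it has not discarded as a fixed roster.

Lemma 4 with $n=0$ and $Q=H$ gives $\mathcal R(T)\le KW+O(\psi(T)L)$ with probability $1-o(1/T)$. This proves robustness. Taking $W=0$ also gives the bound on $R_0(T)$.

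For Theorem 3, divide time into segments of lengths $T_k=2^{2^k}$, $k\ge1$. In each segment, run Algorithm 2 afresh with horizon $T_k$ and $n=4K^3$. The segments that begin by time $T$ satisfy $\sum_k\ln T_k=O(\ln T)$. Summing Lemma 3(a) over them bounds both the regret and the number of bits. The finitely many segments that are too short for the lemma contribute a constant. ∎

## Appendix C. Proof of Lemmas

*Proof of Lemma 1.* Fix the independent randomness. Encode an outcome in the event by listing, for each draw, the rank of its step among the marked steps. There are at most $\lfloor y\rfloor^N$ such lists.

A list determines the outcome. Suppose that we have recovered the draws that fell before step $t$. They determine whether $t$ is marked and, if so, its rank. The list then tells us which draws equal $t$. Hence at most $y^N$ of the $B^N$ equally likely outcomes lie in the event. ∎

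*Proof of Lemma 2.* Fix $r\ge1$ with $t_r\le T$, and put
$$x=x(\pi_S),\qquad\zeta=(1+\eta)\varphi(\pi_S)L,\qquad v=t_re^{-x},\qquad\lambda=\zeta/v.$$
Let $N_b$ be the number of draws in block $b$ by honest players for insiders. Feasibility of $\hat z$ gives $N_b\ge\zeta\ln(t_{b+1}/t_b)$.

On $G_b$, each of these draws produces an audit that returns zero while all other honest players are on their own arms. So each of them falls on an attacked step. Condition on the history before the block, and apply Lemma 1 with the attacked steps marked. We obtain
$$\begin{aligned}E\big[\mathbf 1_{G_b}e^{-\lambda m_b}\mid\text{past}\big]&=\int_0^\infty\lambda e^{-\lambda y}P(G_b,\ m_b\le y\mid\text{past})\,dy\\&\le\int_0^{B_b}\lambda e^{-\lambda y}(y/B_b)^{N_b}dy+e^{-\lambda B_b}\\&\le(1+\lambda B_b)\max_{0<q\le1}e^{-\lambda qB_b}q^{N_b}.\end{aligned}\tag{9}$$

Define
$$g(s)=\min_{0<q\le1}\Big(\lambda q+\frac\zeta s\ln\frac1q\Big)=\begin{cases}\lambda,&s\le v,\\ (\zeta/s)\big(1+\ln(s/v)\big),&s>v.\end{cases}$$
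The minimizer is $\min\{1,v/s\}$, which is the profile used in the lower bound. For every $q\in(0,1]$,
$$\lambda qB_b+N_b\ln\frac1q\ \ge\int_{t_b}^{t_{b+1}}\Big(\lambda q+\frac\zeta s\ln\frac1q\Big)ds\ \ge\int_{t_b}^{t_{b+1}}g(s)\,ds.$$
Moreover, $g\le\lambda$ and $\int_0^{t_r}g=\zeta(1+x+x^2/2)$.

Iterate (9) over $b<r$ and apply Markov's inequality. The probability of (3) for this $r$ is at most
$$\exp\Big(\lambda(\pi_St_r-t_0)-\zeta\big(1+x+\tfrac{x^2}2\big)+\lambda t_0\Big)\prod_{b<r}(1+\lambda B_b).$$
Since $\lambda\pi_St_r=\zeta(1+x)$ and $\zeta x^2/2=(1+\eta)L$, the exponential factor equals $T^{-1-\eta}$.

It remains to bound the product. From $\eta/A\le\pi_S\le2e^{-x/2}$ and $\zeta=O(L)$, we get $\lambda t_r=\zeta e^x=O(L^2)$. Also $B_b\le(1+\eta)^{-(r-1-b)}t_r$. Therefore
$$\sum_{b<r}\ln(1+\lambda B_b)\le\sum_{k\ge0}\ln\big(1+\lambda t_r(1+\eta)^{-k}\big)=O(\eta^{-1}\ln^2L)=O(\ln^3L).$$
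A union bound over the $O(L/\eta)$ values of $r$ gives a total probability of at most
$$T^{-1}\exp\big(-L/\ln L+O(\ln^3L)\big)=o(1/T).\qquad∎$$

*Proof of Lemma 3.* The bound on the number of bits is in Lemma 4. If $S=\emptyset$, then $Q=H$ throughout, and both regret bounds also follow from Lemma 4. So let $S\ne\emptyset$, and fix $i\in H$ and $j\in S$.

Call a step of the run *live* if, at its start, $j\in Q$ and $i$ has not caught $j$. The live steps form an initial interval $[1,\tau]$. Let $V$ count the unattacked live steps, so that $\tau\le V+W$.

Call an unattacked live step *exposed* if no insider raises a valid flag in it and no honest player drew it for a pair other than $(i,j)$. Let $V_b$ count the exposed steps in $[2^b,2^{b+1})$. Then
$$V\le\sum_bV_b+O(nL).$$

Whether a step is exposed depends on the draws for $(i,j)$ only through those that fell earlier. If such a draw falls on an exposed step, then $i$ catches $j$, and no later step is live. So for an integer $0\le y\le2^b$, the event $V_b>y$ requires all $n$ draws to avoid the first $y$ exposed steps of the block. Mark all the other steps. Lemma 1 gives
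$$P(V_b>y\mid\text{past})\le(1-y/2^b)^n.\tag{10}$$

We have $V_b=0$ unless $2^b\le\tau$, and this condition is determined before the block begins. Also $\sum_{2^b\le\tau}2^b\le2\tau$.

In case (a), summing (10) over $y$ gives $E[V_b\mid\text{past}]\le1+2^b/n$. Hence $EV\le(EV+EW)/(2K^3)+O(L)$, and
$$EV\le EW/K^3+O(L).\tag{11}$$

In case (b), take $y=\lceil2L\cdot2^b/n\rceil$, which makes (10) at most $T^{-2}$. A union bound over blocks and pairs shows that, with probability $1-O(L/T^2)$, every pair satisfies $V\le(V+W)/(2K^3)+O(L^2)$. Thus
$$V\le W/K^3+O(L^2).\tag{12}$$

If $Q\ne H$, then some edge still joins an honest player $i$ to an insider $j$. In a non-busy step, $i$ has no accusation waiting, so the step is live for this pair. There are at most $K^2$ pairs, and each step costs at most $K$. By (11) and (12), the unattacked, non-busy steps with $Q\ne H$ therefore cost at most $EW+O(L)$ in expectation in case (a), and at most $W+O(L^2)$ in case (b).

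The attacked steps cost at most $|H|W\le(K-1)W$. By Lemma 4, all remaining steps cost $O(nL)$, except on an event of probability at most $T^{-3}$. That event contributes $o(1)$ to the expectation. Adding these bounds proves both parts. ∎
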